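# Self-Excited Update Laws for Distributed Minimum Sharing with One Variable per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum sharing problem, a set of agents must learn the least of their private numbers, starting from arbitrary estimates. The laws known to us in which each agent stores only its estimate may need of the order of $1/\epsilon$ steps to reach accuracy $\epsilon$, unless small errors are allowed to cause large excursions. We remove this limitation by letting the disagreement among the agents act as the excitation. We consider fixed networks with synchronous, noiseless communication, in which every agent is reachable from a minimizer. We give a randomized law that reaches a stable equilibrium with error $O(\epsilon)$ in $O(\log(1/\epsilon))$ expected steps, uniformly in the initial time and condition, with an overshoot factor independent of $\epsilon$. The constants depend on the network and on the size of the data. On each strongly connected network, and for each sufficiently large overshoot factor $C$, the best recovery time of any one-variable law is of order $1+\log(1/\epsilon)/\log C$, and the proposed law attains it. A second law is deterministic, continuous, time-invariant and parameter-free. It makes the exact minimum stable and attractive from almost every initial condition.

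## 1. Introduction

### 1.1. Problem Description, Objectives and Context

Each agent $i$ of a finite set $\mathcal N$ owns a number $M_i\ge0$ and keeps an estimate $x_i$ of
$$M^\star:=\min_{i\in\mathcal N}M_i .$$
The estimate is the only variable that the agent stores or transmits. Since the numbers $M_i$ may change without notice, convergence is required from every initial time and condition. The hard case is an increase of $M^\star$. The agents then agree on an obsolete value, and none of them can see that its owner has disappeared.

Bin and Parisini [1] solve this problem with the law
$$x_i^{t+1}=\Pi_{[\mu_i,M_i]}\Big[\mathrm e^{h_i^t}x_i^t+k_i\sum_{j\in[i]}(x_j^t-x_i^t)\Big].\tag{1}$$
Here $[i]$ is the neighborhood of $i$, $\Pi$ is the projection onto an interval, $0<\mu_i\le M^\star$, and $0<k_i\le1/\operatorname{card}([i]\setminus i)$. The *excitation signals* $h_i^t\ge0$ make the system unstable along the consensus line, so that an obsolete agreement drifts upward. The same signals cause the residual error. Persistent signals give uniform but approximate convergence, and vanishing signals give exact but increasingly slow convergence.

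In (1), all the upward motion is supplied by the exogenous signals. We ask: *can the network excite itself, and how much of the compromise between speed and accuracy remains if it does?* The idea is to place the instability *across* the consensus line, in such a way that it dies out when the common value is correct.

The question involves a third quantity. An agent can always gain speed by throwing its estimate to a large value at the slightest doubt. A tiny change of the data then produces a large transient, which defeats the purpose of the stability requirement in [1]. We therefore also track the *overshoot factor* $C$, which bounds the transient error by $C$ times the sum of the initial error and the accuracy $\epsilon$.

### 1.2. Related Works and State of the Art

Deplano, Franceschelli and Giua [2] add a small constant to the least value received. This law uses one variable, and the constant sets both its error and its recovery speed. It has the form of the adaptive Bellman–Ford iteration [3], whose slow recovery is known as the rising value problem [5]. Mo, Dasgupta and Beal [4] accelerate that iteration by raising an estimate by a fixed amount whenever its inconsistency leaves a dead zone. The size of the resulting excursions is set by this amount, and not by the perturbation.

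We show that these laws, run by identical agents on a ring, have recovery time $T\ge1/(4C\epsilon)$. We also show that (1) has $T\ge1/(4\epsilon)$ for every choice of the signals. Other designs use more memory. The exact protocol of [2] stores a number of variables that grows with a bound on the diameter, and the leader election algorithm of [6] uses auxiliary variables. Such designs lie outside the class studied here.

Several ingredients below are borrowed. Our refresh step is the law of [2,3], and dead zones appear in [4]. Lifting local minima above their neighbors goes back to the link reversal algorithms of Gafni and Bertsekas [7]. Arguments by indistinguishability and symmetry, and the use of randomness to break symmetry, are classical [8,9]. Proving almost global convergence through volume expansion is in the spirit of Rantzer [10].

### 1.3. Contributions & Organization of the Paper

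For fixed networks in which every agent is reachable from a minimizer, we obtain the following.

(a) A randomized one-variable law with excitation amplitude $A$ has error $O(A)$, overshoot factor independent of $A$, and expected settling time $O(\log(1/A))$ (Theorem 1 and Corollary 1). Besides the design parameters, an agent needs to know only its degree. If bounds on the network size and on the data are known, the time can be made polynomial in the size.

(b) On a strongly connected network, and for $C$ above a network-dependent threshold, the optimal recovery time is $1+\log(1/\epsilon)/\log C$, up to a network-dependent factor (Theorem 2).

(c) With vanishing excitation, convergence is exact almost surely. Recovery from time $t_0$ takes $O(\log t_0)$ expected steps (Corollary 2), against at least $t_0$ for the vanishing signals simulated in [1].

(d) With no exogenous signal, a continuous law is stable and converges exactly from almost every initial condition (Theorem 3). No stable deterministic one-variable law can do so from every initial condition.

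Section 2 fixes the setting, Section 3 presents the laws, and Section 4 states the results. Section 5 concludes, and the proofs follow in Sections 6–8.

## 2. Preliminaries

### 2.1. Notation

We let $N:=\operatorname{card}\mathcal N\ge2$, $\bar M:=\max_iM_i$, $I^\star:=\{i:M_i=M^\star\}$ and $s_+:=\max\{s,0\}$. Vectors carry the maximum norm, vector inequalities hold componentwise, and $\mathbf 1$ is the vector of ones. The *error* of a state is $e(x):=|x-M^\star\mathbf 1|$. The imaginary unit is $\iota$.

### 2.2. Communication Networks

Agent $i$ receives the estimates of the agents in $[i]\ni i$. The pair $(j,i)$ is an *arc* if $j\in[i]\setminus i$. We denote by $E$ the number of arcs, and by $d_i$ the number of arcs entering or leaving $i$. The network and the data are constant along a solution, and a change is treated as a new initial condition.

**Assumption 1.** Every agent can be reached from $I^\star$ along a directed path.

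With bidirectional links, this is the connectedness assumption of [1]. The *depth* of an agent is the length of the shortest such path, and $D<N$ is the largest depth.

### 2.3. Stability and Convergence Notions

A *one-variable law* has the form
$$x_i^{t+1}=f_i\big(t,\omega,M_i,(x_j^t)_{j\in[i]}\big),$$
where $\omega$ is a random element independent of the data and of the initial condition. The maps $f_i$ are only required to be measurable. They may differ among the agents and depend on the whole network.

A point is *stable* if solutions starting close enough to it, at any time, remain arbitrarily close to it. It is *globally attractive* if all solutions converge to it.

**Definition 1.** On a strongly connected network, a law has *accuracy* $\epsilon$, *overshoot factor* $C$ and *recovery time* $T\in\mathbb N$ if the following hold for all $M\in[1,2]^N$ and $t_0\in\mathbb N$.

- (O) For every $\omega$ and $x^{t_0}\in\mathbb R^N$, one has $e(x^t)\le C(e(x^{t_0})+\epsilon)$ for all $t\ge t_0$.
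- (R) For every $x^{t_0}\in[1,2]^N$, with probability at least $3/4$, one has $e(x^t)\le\epsilon$ for all $t\ge t_0+T$.

## 3. Self-Excited Minimum Sharing

Both laws are built on
$$m_i(x):=\min\big(\{M_i\}\cup\{x_j:j\in[i]\setminus i\}\big),$$
which does not involve $x_i$. We write $m_i^t:=m_i(x^t)$.

### 3.1. The Randomized Update Laws

Agent $i$ has an amplitude $A_i>0$ and a *refresh signal* $r_i^t\in\{0,1\}$. It runs
$$x_i^{t+1}=\begin{cases}\Pi_{[0,M_i]}\big[x_i^t+k_i^t\,(m_i^t+h_i^t-x_i^t)_+\big],& r_i^t=0,\\[2pt] \Pi_{[0,M_i]}\big[m_i^t+2A_i\big],& r_i^t=1.\end{cases}\tag{2}$$
The first line is a *rise* and the second is a *refresh*. The excitation $h_i^t$ is uniform on $[0,A_i]$. The gain is $k_i^t=\kappa_i\tan^2\varphi_i^t$, with $\varphi_i^t$ uniform on $[0,\arctan B_i]$. All these variables are independent of each other and of the refresh signals. The parameters satisfy
$$\kappa_i\ge3,\qquad B_i\ge2,\qquad B_i\ge24\,d_i(1+\log B_i).\tag{3}$$
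This condition is local, and it allows $B_i$ of order $d_i\log d_i$. We set
$$\underline A:=\min_iA_i,\qquad\bar A:=\max_iA_i,\qquad\kappa:=\min_i\kappa_i,\qquad L:=\max_i\kappa_iB_i^2 .$$

**Remark 1.** Near an obsolete agreement, the lowest agent jumps by a multiple of its distance from its neighbors. The disagreement therefore tends to grow geometrically, and $h_i^t$ only has to seed it. The danger is that an agent lands next to a neighbor and cancels the growth. The distribution of $k_i^t$ is chosen so that a jump of any size causes almost no loss in the expected logarithm of any distance (Lemma 2).

### 3.2. The Deterministic Update Laws

With $\sigma(s):=s+\sqrt s$, the second law is
$$x_i^{t+1}=\tfrac13x_i^t+\tfrac23v_i(x^t),\qquad v_i(x):=\min\big\{M_i,\ m_i(x)+\sigma\big((m_i(x)-x_i)_+\big)\big\}.\tag{4}$$
It is continuous, time-invariant and the same for all agents.

## 4. Convergence Results

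### 4.1. Main Results

Let $\bar x_i$ be the minimum of $M_{j_0}+2\sum_{s=1}^nA_{j_s}$ over all directed paths $j_0,\dots,j_n=i$, including the trivial one. Then
$$\bar x_i=\Phi_i(\bar x),\qquad\text{where }\ \Phi_i(x):=\min\{M_i,\,m_i(x)+2A_i\}.$$
Under Assumption 1, $M^\star\le\bar x_i\le M^\star+2D\bar A$.

A *round* is a time interval in which every agent refreshes at least once. The *settling time* $\Theta$ is the least $n$ such that $x^{t_0+n}=\bar x$. Finally, let
$$\gamma:=\log\Big(1+\frac\kappa3\Big),\qquad\lambda:=\log\frac{N(1+L)(\bar M+2\bar A)}{\underline A},$$
$$W:=\Big\lceil24N+24E\frac\lambda\gamma\Big\rceil,\qquad n^\star:=\lceil D\bar A/\underline A\rceil .$$

**Theorem 1.** *Under Assumption 1, consider (2)–(3). The following claims hold for every $t_0\in\mathbb N$ and $x^{t_0}\in\mathbb R^N$.*

1. *For every realization of the signals, $\bar x$ is a stable equilibrium. It is reached after at most one step followed by $\lceil M^\star/(2\underline A)\rceil+n^\star$ rounds.*
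2. *For every realization of the signals, $e(x^t)\le2L^D(e(x^{t_0})+\bar A)$ for all $t\ge t_0$.*
3. *Suppose each agent refreshes once every $P_i$ steps, with arbitrary phase and $W\le P_i\le P$. Then*
$$\mathbb P(\Theta>1+nW+n^\star P)\le2^{-n}\qquad\forall n\in\mathbb N .$$
4. *Suppose the $r_i^t$ are independent and equal to $1$ with probability $p\in(0,1)$. Then*
$$\mathbb E\,\Theta\le1+2W(1-p)^{-NW}+n^\star N/p .$$

The next theorem shows that the logarithmic time is optimal, and that the earlier laws cannot achieve it.

**Theorem 2.** *Fix a strongly connected network, and let $\epsilon\in(0,1/4]$ and $C\ge2$.*

1. *Every one-variable law satisfying (O) and (R) has*
$$T\ge\frac13\Big(1+\frac{\log(1/\epsilon)}{\log C}\Big).$$
2. *There are $C_0$ and $c_0$, depending only on the network, such that for $C\ge C_0$ the law (2) can be tuned to satisfy (O) and (R) with*
$$T\le c_0\Big(1+\frac{\log(1/\epsilon)}{\log C}\Big).$$
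3. *Suppose a one-variable law satisfies (O) and (R), and leaves the line $\mathbb R\mathbf 1$ invariant whenever all the $M_i$ are equal. Then $T\ge1/(4C\epsilon)$.*
4. *If the law (1) satisfies (R), with $\mu_i\in(0,1]$ and any exogenous signals $h_i^t\ge0$, possibly random, then $T\ge1/(4\epsilon)$.*

The last theorem dispenses with exogenous signals.

**Theorem 3.** *Under Assumption 1, the law (4) has the following properties.*

1. *The point $M^\star\mathbf 1$ is stable.*
2. *For Lebesgue-almost every $x^0\in\mathbb R^N$, one has $x^t\to M^\star\mathbf 1$.*

*Moreover, on a strongly connected network, no deterministic one-variable law makes $M^\star\mathbf 1$ stable and globally attractive for all $M\in[1,2]^N$.*

### 4.2. Remarks on the Results

With equal amplitudes, $\bar x$ is the steady state of the approximate minimum protocol of [2] with step $2A$. The acceleration thus costs nothing in accuracy. Claims 1 and 2 of Theorem 1 do not depend on the random draws, so randomness affects only the speed.

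Claim 3 of Theorem 2 applies to any deterministic law run by identical agents on a ring, continuous or not. This covers the one-variable laws of [2,3,4] with equal arc lengths, and it shows that some breaking of symmetry is necessary. For those laws the product $CT$ is at least of order $1/\epsilon$. Claim 2 replaces this by a relation of the type $C^{T}\approx(1/\epsilon)^{O(1)}$.

In Theorem 3, every point $c\mathbf 1$ with $c<M^\star$ is still an equilibrium of (4), but these equilibria attract only a null set. The law (4) is not Lipschitz, and we claim no convergence rate for it.

### 4.3. On the Design of the Refresh Signals

Take $A_i=A\in(0,1)$ and $\kappa_i=\kappa$, and let $B_i$ be the least integer satisfying (3).

For $\kappa=3$ and periods between $W$ and $2W$, Claim 3 of Theorem 1 gives
$$\mathbb E\,\Theta=O\big((D+1)(N+E)\log(N(2+\bar M/A))\big).$$
An admissible period can be computed from upper bounds on $N$ and $\bar M$, and the agents need not coordinate their periods or phases. Random refreshes remove the need for such bounds, at the price of a much larger constant.

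**Corollary 1.** *Under Assumption 1, let $\ell:=2+\log(1/A)/\log\kappa$, and use independent refreshes with probability $p=1/\ell$. Then $\mathbb E\,\Theta\le c\,\ell$ for all $t_0$ and $x^{t_0}$, where $c$ depends only on the network and on an upper bound for $\bar M$.*

**Corollary 2.** *In the setting of Corollary 1, take $\kappa=3$. For $n\ge1$, use $A=2^{-n}$ and the corresponding $p$ during the times $2^n\le t<2^{n+1}$. Then, for all $t_0\ge2$ and $x^{t_0}$, one has $x^t\to M^\star\mathbf 1$ almost surely. Moreover, $e(x^t)\le4D/t_0$ for all $t\ge t_0+\Theta'$, where $\mathbb E\,\Theta'\le c'\log t_0$ and $c'$ depends only on the network and on $\bar M$.*

For comparison, consider (1) with the signals $h_i^t=1/(1+t)$ simulated in [1], started from estimates at least $\max_i\mu_i$. The largest estimate grows by a factor of at most $t/t_0$ between $t_0$ and $t$. Following a doubling of $M^\star$ therefore takes at least $t_0$ steps.

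## 5. Concluding Remarks

With one variable per agent and bounded overshoot, the recovery time must grow as the accuracy improves, but only logarithmically.

The optimality in Theorem 2 concerns the dependence on $\epsilon$ and $C$, not on the network. Our threshold $C_0$ grows at least exponentially with $N$, and the constant in Corollary 1 is exponential in a polynomial of $N$. We do not know whether a polynomial time is possible with no knowledge of $N$. We also do not know whether deterministic but non-identical agents can achieve logarithmic time on every network. Noise, delays and switching links are not covered.

## 6. Proof of Theorem 1 and of the Corollaries

After one step, every solution of (2) lies in $X:=\prod_i[0,M_i]$. On $X$, a refresh replaces $x_i$ by $\Phi_i(x)$ and a rise never lowers $x_i$. Moreover,
$$x_i\ge\Phi_i(x)\quad\Longrightarrow\quad\text{a rise leaves }x_i\text{ unchanged}.\tag{5}$$
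Indeed, in this case either $x_i=M_i$ or $x_i\ge m_i(x)+2A_i$.

### 6.1. Proof of Claim 1

For $\theta\ge0$, call a value $x_i$ *$\theta$-correct* if either $\bar x_i\le\theta$ and $x_i=\bar x_i$, or $\bar x_i>\theta$ and $x_i\ge\theta$. Correctness at one level implies correctness at all lower levels. Let $S(\theta)$ be the set of $x\in X$ whose components are all $\theta$-correct. Then
$$S(0)=X,\qquad S(M^\star)=\{x\in X:x\ge M^\star\mathbf 1\},\qquad S(\theta)=\{\bar x\}\ \text{ for }\theta\ge M^\star+2D\bar A .$$

**Lemma 1.** *Each $S(\theta)$ is forward invariant, and one round takes it into $S(\theta+2\underline A)$.*

*Proof.* Let $x\in S(\theta)$ and $\theta':=\theta+2\underline A$. We first show that $\Phi_i(x)$ is $\theta'$-correct.

If $m_i(\bar x)\le\theta$, then $m_i(x)=m_i(\bar x)$, so $\Phi_i(x)=\bar x_i$. Otherwise $m_i(x)\ge\theta$, which gives $\Phi_i(x)\ge\min\{M_i,\theta'\}$, and also $m_i(\bar x)+2A_i>\theta'$. In this second case, $\bar x_i\le\theta'$ forces $\bar x_i=M_i=\Phi_i(x)$, while $\bar x_i>\theta'$ gives $M_i>\theta'$ and $\Phi_i(x)\ge\theta'$.

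Hence a refresh produces a $\theta'$-correct value. A rise preserves both $\theta$-correctness and $\theta'$-correctness. Indeed, it cannot lower $x_i$, and if $x_i=\bar x_i\le\theta'$ then $x_i=\Phi_i(x)$ and (5) applies. The lemma follows. ∎

Lemma 1 shows that $\bar x$ is an equilibrium and gives the stated number of rounds. It also shows that $n^\star$ rounds lead from $S(M^\star)$ to $\bar x$.

For stability, let $|x-\bar x|=\rho\le\underline A/2$. A refresh keeps $x_i$ within $\rho$ of $\bar x_i$, because $m_i$ and $\Pi$ are nonexpansive. A rise does the same if $\bar x_i=M_i$, since its result lies between $\Pi_{[0,M_i]}[x_i]$ and $M_i$. If $\bar x_i<M_i$, then $\bar x_i=m_i(\bar x)+2A_i$, and
$$m_i(x)+h_i^t-x_i\le2\rho-A_i\le0 .$$
The rise then reduces to a projection. In all cases, $|x-\bar x|$ does not increase.

### 6.2. Proof of Claim 2

Let $e_0:=e(x^{t_0})$ and $\underline x:=M^\star-e_0$. If $x\ge\underline x\mathbf 1$, then $m_i(x)\ge\underline x$. Thus $x^t\ge\underline x\mathbf 1$ for all $t\ge t_0$.

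Define $b_0:=2e_0$ and $b_{n+1}:=L(b_n+\bar A)$. We show by induction on $n$ that agents of depth $n$ satisfy $x_i^t\le\underline x+b_n$ at all times. The bound holds at $t_0$, and the projection preserves it because $\underline x+b_n\ge0$. For $n=0$, it follows from $x_i^t\le M^\star$ for $t>t_0$.

An agent of depth $n+1$ has $m_i^t\le\underline x+b_n$. A refresh thus gives at most $\underline x+b_n+2\bar A\le\underline x+b_{n+1}$. A rise with $m_i^t+h_i^t>x_i^t$ gives, before projection, a value $y_i$ with
$$y_i-\underline x\le L(x_i^t-\underline x)+L(m_i^t+h_i^t-x_i^t)\le b_{n+1}.$$
Any other rise is just a projection. This completes the induction.

Since $L\ge2$, we have $b_n+2\bar A\le L^n(b_0+2\bar A)$, and the claim follows.

### 6.3. Proof of Claims 3 and 4

We use the following property of the gains, proved in the Appendix. Let $\delta_i:=2(1+\log B_i)/B_i$, so that $d_i\delta_i\le1/12$ by (3).

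**Lemma 2.** *For every non-real $\zeta\in\mathbb C$ and every real $a$,*
$$\mathbb E\log|\zeta+ak_i^t|\ge\log(|\zeta|+\kappa_i|a|)-\delta_i\mathbb 1\{a\ne0\}.$$
*Moreover, $\mathbb P(k_i^t\ge1)\ge1/2$.*

Let $\eta:=\underline A/N$ and $\Gamma:=(1+L)(\bar M+2\bar A)$, so that $\lambda=\log(\Gamma/\eta)$. For each arc $(j,i)$, put
$$\zeta_{ji}(x):=x_j+A_i-x_i+\iota\eta .$$
Let $\mathcal L(x):=\{i:x_i<M^\star\}$ be the set of *low* agents, and let $\mathcal E(x)$ be the set of arcs with both ends low. On $X$, define
$$V(x):=\gamma\operatorname{card}\mathcal L(x)+\sum_{(j,i)\in\mathcal E(x)}\log\frac{\Gamma}{|\zeta_{ji}(x)|}.$$
Each logarithm lies in $[0,\lambda]$. Hence $0\le V\le\bar V:=N\gamma+E\lambda$.

**Lemma 3.** *Let $x\in X$ with $\mathcal L(x)\neq\emptyset$, and let $x'$ be the state obtained when all the agents rise. Then $\mathbb E\,V(x')\le V(x)-\gamma/4$.*

*Proof.* We omit the time index. Let
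$$a_i:=(m_i(x)+h_i-x_i)_+,\qquad y_i:=x_i+k_ia_i,\qquad q_i:=\mathbb P(a_i>0).$$
Then $\mathcal L(x')=\mathcal L(y)\subset\mathcal L(x)$, and $x_i'=y_i$ for $i\in\mathcal L(x')$. Since $0\le k_ia_i\le L(\bar M+\bar A)$, we have $|\zeta_{ji}(y)|\le\Gamma$ on every arc. Therefore
$$V(x')\le\gamma\operatorname{card}\mathcal L(y)+\sum_{(j,i)\in\mathcal E(x)}\log\frac\Gamma{|\zeta_{ji}(y)|}.$$

Now $\zeta_{ji}(y)=\zeta_{ji}(x)+k_ja_j-k_ia_i$. Condition on the excitations, and apply Lemma 2 first to $k_j$ and then to $k_i$. This gives
$$\mathbb E\log|\zeta_{ji}(y)|\ge\mathbb E\log\big(|\zeta_{ji}(x)|+\kappa a_i\big)-\delta_iq_i-\delta_jq_j .$$
Summing over $\mathcal E(x)$ and using $d_i\delta_i\le1/12$, we obtain
$$\mathbb E\,V(x')-V(x)\le\sum_{i\in\mathcal L(x)}\Big(\frac{q_i}{12}-G_i\Big),\tag{6}$$
where
$$G_i:=\gamma\,\mathbb P(y_i\ge M^\star)+\sum_{j:\,(j,i)\in\mathcal E(x)}\mathbb E\log\Big(1+\frac{\kappa a_i}{|\zeta_{ji}(x)|}\Big)\ge0 .$$

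Let $g_i:=m_i(x)+A_i-x_i$, so that $q_i=\min\{1,(g_i)_+/A_i\}$. Low agents with $g_i<\eta$ have $q_i\le1/N$. Together, they contribute at most $1/12$ to (6).

Every other low agent satisfies $G_i\ge\gamma q_i/2$. There are two cases.

- If $m_i(x)\ge M^\star$, then $a_i\ge M^\star-x_i$. Hence $y_i\ge M^\star$ whenever $k_i\ge1$, and $G_i\ge\gamma/2$.
- If $m_i(x)<M^\star$, then $m_i(x)=x_j$ for some $(j,i)\in\mathcal E(x)$. For this arc, $|\zeta_{ji}(x)|=|g_i+\iota\eta|\le\sqrt2\,g_i$. The event $a_i\ge g_i/2$ has probability $\min\{1,g_i/(2A_i)\}\ge q_i/2$. On this event, the term of $G_i$ associated with $j$ is at least $\log(1+\kappa/3)=\gamma$.

Since $\gamma\ge\log2$, each of these agents contributes at most $-(\gamma/2-1/12)q_i\le0$. An agent with the least estimate has $g_i\ge A_i$, so it is one of them and has $q_i=1$. The right-hand side of (6) is thus at most $-\gamma/2+1/6\le-\gamma/4$. ∎

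**Lemma 4.** *Let $x^s\in X$. Fix refresh signals under which each agent refreshes at most once during $\{s,\dots,s+W-1\}$. Then $x^{s+W}\in S(M^\star)$ with probability at least $1/2$.*

*Proof.* A step of (2) can be realized by letting all the agents rise, and then overwriting the components of those that refresh. Overwriting component $i$ by a value in $[0,M_i]$ increases $V$ by at most $\gamma+d_i\lambda$. Over the whole window, these increments total at most $N\gamma+2E\lambda\le2\bar V$.

Let $\tau$ be the least $n\ge0$ with $\mathcal L(x^{s+n})=\emptyset$, and let $\tau':=\min\{\tau,W\}$. Summing the inequality of Lemma 3 over the steps before $\tau'$ gives
$$0\le\mathbb E\,V(x^{s+\tau'})\le3\bar V-\frac\gamma4\,\mathbb E\,\tau' .$$
Hence $\mathbb P(\tau\ge W)\le12\bar V/(\gamma W)\le1/2$. The invariance of $S(M^\star)$ concludes the proof. ∎

Divide the times after the first step into consecutive windows of length $W$.

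In Claim 3, Lemma 4 applies to every window, conditionally on the past. The solution is therefore in $S(M^\star)$ after $n$ windows with probability at least $1-2^{-n}$. Any $P$ consecutive steps form a round, and $n^\star$ rounds lead to $\bar x$. This proves Claim 3.

In Claim 4, a window contains no refresh with probability $(1-p)^{NW}$, independently of the past, of the gains and of the excitations. By Lemma 4, the expected number of windows needed to enter $S(M^\star)$ is at most $2(1-p)^{-NW}$. Each subsequent round is completed in at most $N/p$ expected steps. This proves Claim 4. ∎

### 6.4. Proof of the Corollaries

*Corollary 1.* Let $B:=\max_iB_i$. We have
$$\gamma\ge\tfrac12\log\kappa\ge\tfrac12,\qquad\lambda\le\log(\kappa/A)+\log\big(2NB^2(\bar M+2)\big).$$
Thus $W\le c_1\ell$, where $c_1$ depends only on the network and on a bound for $\bar M$. Since $\ell\ge2$, we have $(1-1/\ell)^\ell\ge1/4$. Claim 4 then gives
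$$\mathbb E\,\Theta\le1+2c_1\ell\,4^{Nc_1}+N^2\ell .\qquad∎$$

*Corollary 2.* Call $\{2^n,\dots,2^{n+1}-1\}$ epoch $n$, and let $t_0$ lie in epoch $n_0$. Let $t_0+\Theta'$ be the first time at which the state equals the equilibrium associated with the current amplitude.

By Corollary 1, there is $c_2$ such that the expected time spent in epoch $n$ before this event is at most $c_2n$, conditionally on the past. By Markov's inequality, a complete epoch $n$ passes without the event with conditional probability at most $c_2n2^{-n}$. Hence
$$\mathbb E\,\Theta'\le c_2n_0+c_2(n_0+1)+\sum_{n\ge n_0+2}c_2^2\,n(n-1)2^{-(n-1)}=O(n_0).$$

At time $t_0+\Theta'$ we have $x\ge\Phi(x)$. For such a state, (5) shows that the next state $x^+$ satisfies $\Phi(x)\le x^+\le x$. Since $\Phi$ is monotone, $\Phi(x^+)\le x^+$. Lowering $A$ only lowers $\Phi$, so the inequality persists forever.

From time $t_0+\Theta'$ on, the solution is therefore nonincreasing and bounded below by $M^\star\mathbf 1$. Its error is at most $2D\,2^{-n_0}\le4D/t_0$. Almost surely every agent refreshes infinitely often, so the limit satisfies $x_i\le m_i(x)$ for all $i$. By Assumption 1, the limit is $M^\star\mathbf 1$. ∎

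## 7. Proof of Theorem 2

Let $f(t,\omega,x)$ denote the aggregate update when all the $M_i$ equal $2$. Property (O) implies
$$|f(t,\omega,x)-c\mathbf 1|\le C(|x-c\mathbf 1|+\epsilon)\qquad\forall c\in[1,2],\ x\in\mathbb R^N.\tag{7}$$
Indeed, the update of agent $i$ does not change if the numbers of all the other agents are replaced by $c$. For those data $M^\star=c$, and (O) applies with initial time $t$.

### 7.1. Proof of Claim 1

Take all $M_i=2$ and $x^0=\mathbf 1$, and let $u_t:=|x^t-\mathbf 1|$. By (7) and $C\ge2$,
$$u_{t+1}+2\epsilon\le C(u_t+2\epsilon).$$
By (R), $u_T\ge1-\epsilon$ for some $\omega$. Hence $2\epsilon C^T\ge1$. Since $\epsilon\le1/4$, this yields both $T\ge1$ and $T\ge\log(1/\epsilon)/(2\log C)$, and the claim follows.

### 7.2. Proof of Claim 2

Use the design of Corollary 1 with
$$A:=\frac\epsilon{2N},\qquad\kappa:=\frac{(C/2)^{1/N}}{B^2},\qquad C_0:=4(3B^2)^{2N}.$$
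For $C\ge C_0$ we have $\kappa\ge3C^{1/(2N)}$ and $2L^D\le C$. Property (O) follows from Claim 2 of Theorem 1.

Moreover, $e(\bar x)\le2DA\le\epsilon$, and
$$\ell\le2+\log(2N)+2N\,\frac{\log(1/\epsilon)}{\log C}.$$
By Corollary 1 with $\bar M\le2$ and Markov's inequality, (R) holds with $T=\lceil4c\,\ell\rceil$.

### 7.3. Proof of Claim 3

Take all $M_i=2$ and $x^0=\frac32\mathbf 1$. Then $x^t=c^t\mathbf 1$, and (7) gives $|c^{t+1}-c^t|\le C\epsilon$ as long as $c^t\in[1,2]$. If $TC\epsilon<1/4$, then $|c^T-\frac32|<\frac14$ for every $\omega$. This contradicts (R).

### 7.4. Proof of Claim 4

In (1), $f_i$ is the projection onto $[\mu_i,M_i]$ of a linear form with nonnegative coefficients. Therefore
$$x\le\rho y,\quad\rho\ge1\quad\Longrightarrow\quad f_i(x)\le\rho f_i(y).\tag{8}$$
Choose two distinct agents. For each of them, consider the solution starting from $\mathbf 1$ at time $0$ when that agent has number $1$ and all the others have number $2$. Let $x$ be the solution starting from $\mathbf 1$ at time $T$ when all the numbers are $2$. The three events in (R) occur together with probability at least $1/4$. Fix such a realization.

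Let $u_t:=\max\{1,\max_ix_i^t\}$ for $t\ge T$. Each agent $i$ has number $2$ in at least one of the first two solutions, say $y$. As $|y^t-\mathbf 1|\le\epsilon$ for $t\ge T$, we have $x^t\le u_ty^t/(1-\epsilon)$. By (8),
$$x_i^{t+1}\le\frac{u_t}{1-\epsilon}\,y_i^{t+1}\le\frac{1+\epsilon}{1-\epsilon}\,u_t .$$
Since $u_T=1$ and $u_{2T}\ge2-\epsilon$, we obtain
$$T\ge\frac{\log(7/4)}{\log\frac{1+\epsilon}{1-\epsilon}}\ge\frac{(1-\epsilon^2)\log(7/4)}{2\epsilon}\ge\frac1{4\epsilon}.\qquad∎$$

## 8. Proof of Theorem 3

Write (4) as $x^{t+1}=F(x^t)$, and let $c^t:=\min\{M^\star,\min_ix_i^t\}$. We have $c^t\le m_i^t\le v_i(x^t)\le M_i$. Hence $c^t$ is nondecreasing, and every cube $[-R,R]^N$ with $R\ge\bar M$ is forward invariant. Moreover,
$$x_i^{t+1}-c^s\ge\tfrac13(x_i^t-c^s)\qquad\forall t\ge s.\tag{9}$$

### 8.1. Proof of Claim 1

Let $w^t:=M^\star-c^t$, which is nonincreasing, and let $u_i^t:=(x_i^t-M^\star)_+$. For $i\in I^\star$ we have $u_i^{t+1}\le u_i^t/3$. Any other agent $i$ receives from an agent $j$ of smaller depth, and so
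$$u_i^{t+1}\le\tfrac13u_i^t+\tfrac23\big(u_j^t+\sigma(u_j^t+w^t)\big).$$
The function $\sigma$ is continuous and increasing, with $\sigma(0)=0$. Induction on the depth therefore shows that $\sup_te(x^t)\to0$ as $e(x^0)\to0$, which is stability. The same induction shows that $c^t\to M^\star$ implies $x^t\to M^\star\mathbf 1$.

### 8.2. Proof of Claim 2

Call a solution *trapped* if $c^\infty:=\lim_tc^t<M^\star$. By Section 8.1, it suffices to show that the initial conditions of trapped solutions form a null set. For $\delta>0$, let
$$G_\delta:=\{x:\ 0\le m_i(x)-x_i<\delta\ \text{ and }\ v_i(x)<M_i\ \text{ for some }i\}.$$
We show that trapped solutions visit $G_\delta$ regularly, and that $F$ strongly expands volumes there.

**Lemma 5.** *Let $\delta>0$. From some time on, a trapped solution visits $G_\delta$ at least once in every $N$ consecutive times.*

*Proof.* Since $G_\delta$ increases with $\delta$, we may assume $\delta+\sigma(\delta)<M^\star-c^\infty$. Let $i_t$ be an agent with the least estimate at time $t$, so that $x_{i_t}^t=c^t\le m_{i_t}^t$.

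If $m_{i_t}^t<c^t+\delta$, then $v_{i_t}(x^t)<M^\star$ and $x^t\in G_\delta$. Thus $x^t\notin G_\delta$ implies $x_{i_t}^{t+1}\ge c^t+2\delta/3$.

Suppose that $x^s,\dots,x^{s+N-1}\notin G_\delta$. Two of the agents $i_s,\dots,i_{s+N}$ coincide, say $i_t=i_{t'}$ with $t<t'$. By (9),
$$c^{t'}-c^t\ge3^{-(t'-t-1)}\cdot\frac{2\delta}3\ge2\cdot3^{-N}\delta .$$
Since $c^t$ converges, this is impossible for large $s$. ∎

**Lemma 6.** *Let $K:=6^NN!$. For every Borel set $S$ and every $\delta>0$,*
$$\operatorname{vol}F^{-1}(S)\le K\operatorname{vol}S,\qquad\operatorname{vol}\big(G_\delta\cap F^{-1}(S)\big)\le2\sqrt\delta\,K\operatorname{vol}S .$$

*Proof.* Discard the points at which, for some $i\ne j$, either $x_i=x_j$ or $x_j+\sigma((x_j-x_i)_+)=M_i$. They form a null set, since the last expression is strictly increasing in $x_j$. Split the remaining points into at most $2^NN!$ open *cells*, according to the order of the components and to the set of agents with $v_i(x)<M_i$.

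Within a cell, each agent with $v_i(x)<M_i$ has a fixed lowest neighbor $j(i)\neq i$, and $m_i(x)=x_{j(i)}$. Call such an agent *following* if $x_i>x_{j(i)}$, and *climbing* otherwise. Call the remaining agents *saturated*.

For $x,y$ in the same cell, $3(F(x)-F(y))=Q(x-y)$. Row $i$ of $Q$ has an entry $\alpha_i$ on the diagonal, an entry $\beta_i$ in column $j(i)$, and no other nonzero entry:

| agent | $\alpha_i$ | $\beta_i$ |
|---|---|---|
| saturated | $1$ | absent |
| following | $1$ | $2$ |
| climbing | $1-2s_i$ | $2+2s_i$ |

Here $s_i\ge1$ is a divided difference of $\sigma$. On the cell, $F$ is continuously differentiable, and $3F'(x)$ has the same form with $s_i=\sigma'(x_{j(i)}-x_i)$.

The cycles of the partial map $i\mapsto j(i)$ are disjoint. Hence $\det Q$ is the product of the $\alpha_i$ off the cycles and of one factor $\prod\alpha_i\pm\prod\beta_i$ for each cycle. The highest agent of a cycle is following, and $\beta_i\ge|\alpha_i|$ for all its members. Thus $\prod\beta_i\ge2\prod|\alpha_i|$ on each cycle, and
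$$|\det Q|\ge\prod_{i\in\mathcal N}|\alpha_i|\ge\prod_{i\text{ climbing}}s_i\ge1 .$$

It follows that $F$ is injective on each cell and that $|\det F'|\ge3^{-N}$ there. At a point of a cell that lies in $G_\delta$, some climbing agent has $s_i\ge1/(2\sqrt\delta)$, so $|\det F'|\ge3^{-N}/(2\sqrt\delta)$. Changing variables on each cell and summing gives both bounds. ∎

Choose $\delta$ so that $2N\sqrt\delta\,K^N\le1/2$, and let $U:=\bigcup_{n=0}^{N-1}F^{-n}(G_\delta)$. Applying Lemma 6 a total of $N$ times to each set of this union gives
$$\operatorname{vol}\big(U\cap F^{-N}(S)\big)\le\tfrac12\operatorname{vol}S .$$
Fix $R\ge\bar M$, and define $S_0:=[-R,R]^N$ and $S_{n+1}:=U\cap F^{-N}(S_n)$. Then $\operatorname{vol}S_n\le2^{-n}\operatorname{vol}S_0$, so $Y:=\bigcap_nS_n$ is null.

By Lemma 5, a trapped solution starting in $S_0$ lies in $U\cap S_0$ from some time on. By induction on $n$, from that time on it lies in every $S_n$, hence in $Y$. Its initial condition therefore belongs to $\bigcup_sF^{-s}(Y)$, which is null by Lemma 6. Letting $R\to\infty$ along the integers proves Claim 2.

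### 8.3. Proof of the Last Assertion

Suppose a deterministic one-variable law makes $M^\star\mathbf 1$ stable for all $M\in[1,2]^N$. Then $M^\star\mathbf 1$ is an equilibrium at all times. Take $M_i=2$ and all the other numbers equal to $1$. It follows that an agent with number $2$ keeps the estimate $1$ whenever its whole neighborhood holds that estimate. This is true for every $i$. Hence $\mathbf 1$ is an equilibrium when all the numbers equal $2$, and $2\cdot\mathbf 1$ is not globally attractive. ∎

## Appendix. Proof of Lemma 2

We omit the indices $i$ and $t$. Since $\arctan B\ge\arctan2>\pi/3$, the event $\varphi\ge\pi/6$ has probability at least $1/2$. On this event $k\ge\kappa/3\ge1$, which proves the second assertion.

The first assertion is trivial for $a=0$. Let $a\ne0$, and let $Z$ be a standard Cauchy variable. Poisson's formula for the upper half-plane gives
$$\mathbb E\log|Z-\alpha|=\log|\iota-\alpha|\qquad\text{whenever }\operatorname{Im}\alpha<0 .$$
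The number $w:=a\kappa/\zeta$ is not real, so $w=s^2$ with $\operatorname{Re}s>0$. Taking $\alpha=-\iota/s$ gives $\mathbb E\log|1-\iota sZ|=\log|1+s|$.

Now $1+wZ^2=(1-\iota sZ)(1+\iota sZ)$, and $Z$ is symmetric. Therefore
$$\mathbb E\log|1+wZ^2|=\log|1+s|^2\ge\log(1+|w|).\tag{10}$$
For $|Z|\ge1$ we have $|1+wZ^2|\le(1+|w|)Z^2$. Hence
$$\mathbb E\big[\log|1+wZ^2|\,;\,|Z|>B\big]\le\mathbb P(|Z|>B)\log(1+|w|)+\frac4\pi\,\frac{1+\log B}{B}.\tag{11}$$

The variable $\tan\varphi$ is distributed as $|Z|$ conditioned on the event $|Z|\le B$. This event has probability $\frac2\pi\arctan B\ge\frac2\pi$. Subtracting (11) from (10) and dividing by that probability gives
$$\mathbb E\log|1+w\tan^2\varphi|\ge\log(1+|w|)-\frac{2(1+\log B)}B .$$
Adding $\log|\zeta|$ to both sides proves the lemma. ∎
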